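\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}{{\boldsymbol{\rho}}}
\newcommand{\X}{\mathcal{X}_0^1}
\newcommand{\HH}{\mathcal{H}_0^1}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Velocity Fields for Fisher-Rao Curves:\\
A Short Proof of Wasserstein Absolute Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Chemseddine, Wald, Duong and Steidl that a Fisher-Rao
curve of finite action which satisfies a partial Poincar\'e inequality is absolutely
continuous in the Wasserstein space.
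First, we read the inequality as a bound on the inverse $P$ of the gradient.
The time-dependent Poisson equation with right-hand side $g$ is then solved by
$s=PP^*g$, and the energy estimate is $\|P^*\|=\|P\|$.
Second, we obtain absolute continuity from the product rule and Kantorovich duality,
without the theory of the continuity equation.
Finally, we examine the claim that $\nabla s$ is the optimal velocity field whenever
the densities are bounded. It holds, even without boundedness, if $s$ is sought in
the closure of the test functions. In the larger Sobolev space of the original proof,
it holds for locally bounded energies, but we show by an example that it is false in
general.
\end{abstract}

\section{Introduction}
A common way to sample from a Boltzmann density is to join it to a simple density by
a curve $\rho_t=e^{-f_t}/Z_t$ and to move particles along a velocity field of this
curve. Differentiating in time gives the Fisher-Rao equation
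$\partial_t\rho_t=g_t\rho_t$ with $g_t=\E_{\rho_t}[\partial_tf_t]-\partial_tf_t$.
Hence a gradient $\nabla s_t$ is a velocity field if it is sufficiently integrable and
\begin{equation}\label{eq:poisson}
-\nabla\cdot(\rho_t\nabla s_t)=g_t\rho_t,\qquad t\in[0,1].
\end{equation}
Chemseddine, Wald, Duong and Steidl \cite[Theorems 1 and 2]{CWDS} solved
\eqref{eq:poisson} jointly in time and space under a partial Poincar\'e inequality.
They concluded that the curve is absolutely continuous in the Wasserstein space, with
kinetic energy controlled by the Fisher-Rao action.

Their proof constructs a Hilbert space in three lemmas, based on a completeness
theorem for weighted Sobolev spaces \cite{KO}, and applies the Riesz theorem there.
Absolute continuity is then taken from \cite[Theorem 8.3.1]{AGS}, which is proved by
regularizing the curve, representing it by flows and passing to the limit.
Optimality of the field rests on a density statement for smooth functions and on
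\cite[Proposition 8.4.5]{AGS}.
The proof given here invokes none of these results. Beyond elementary real analysis
and Hilbert space theory, it needs only Rademacher's theorem and Kantorovich duality.

One clause of the original statement requires a correction. The density statement
used in \cite[Lemma A.15]{CWDS} does not hold for all bounded weights, and with the
solution space defined in the appendix of \cite{CWDS}, the optimality clause itself
can fail. We prove every other assertion in that space under the original
assumptions. In a natural closed subspace we prove all assertions, including
optimality.

\paragraph{Contributions.}
\begin{enumerate}
\item We obtain completeness of the solution space, existence, uniqueness and the
energy estimate from a single operator, see Theorem \ref{thm:poisson}.
\item We bound the Wasserstein distance along the curve directly by the Fisher-Rao
action, see Theorem \ref{thm:ac}. This step does not use the Poisson equation. It
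also yields finite second moments at all times, which are not assumed.
\item We disprove the optimality clause in the original space, see Proposition
\ref{prop:counter}, and prove it in three settings, see Theorem \ref{thm:ac}.
\end{enumerate}

\paragraph{Related Work.}
For a single time, \eqref{eq:poisson} was treated by Hilbert space methods in
\cite{LMMR}. The Riesz theorem at fixed times, followed by the characterization of
absolutely continuous curves through the continuity equation, is also the route of
the recent paper \cite{Aubert}. Constructing velocity fields in a closure of
gradients is the idea behind the existence part of \cite[Theorem 8.3.1]{AGS}, and the
way we use local integrability of $1/\rho$ goes back to \cite{KO}.
For curves already assumed to be absolutely continuous, Guo, Tao and Chen \cite{GTC}
bound the Wasserstein action with twice the Poincar\'e constant. The estimate of
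\cite{CWDS} is applied to annealing paths in \cite{CL}.

Bounding Wasserstein distances by differentiating the Hopf-Lax formula along a curve
is Kuwada's method \cite{Kuwada}, see also \cite[Proposition 3.7]{GKO}. Liu
\cite{Liu}, following Ledoux, combines it with a Poincar\'e inequality along the heat
flow. Gigli and Han \cite{GH} apply it to general $W_2$-continuous curves with
uniformly bounded densities. We use the same method. For Fisher-Rao curves it needs
neither of these assumptions and no time discretization, since the densities are
absolutely continuous in time at almost every point.

The failure of smooth approximation in weighted Sobolev spaces was studied by Zhikov
\cite{Zhikov}. He also found an example with a bounded weight, see
\cite[Section 1.3]{BDS}. Our example borrows the geometry of cones over a Cantor set
from Balci, Diening and Surnachev \cite{BDS}. What we add is a weight for which the
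Poincar\'e inequality can be checked on the whole Sobolev space, and a Boltzmann curve
along which the defect is visible.

\section{Velocity Fields of Fisher-Rao Curves}
\subsection{Background and Notation}
We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle_\mu$,
$\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu)$, both for functions and
vector fields. Measures are identified with their Lebesgue densities, and $\nabla$
acts on the space variable only. For probability measures $\mu,\nu$ on $\R^d$, let
$W_2^2(\mu,\nu)\in[0,\infty]$ be the infimum of $\int|x-y|^2\dd\pi$ over all their
couplings $\pi$. The measures with finite second moment form the space
$\mathcal P_2(\R^d)$. \emph{Kantorovich duality} states that for $\tau>0$,
\begin{equation}\label{eq:dual}
\frac{W_2^2(\mu,\nu)}{2\tau}
=\sup_\phi\Big\{\int Q_\tau\phi\dd\nu-\int\phi\dd\mu\Big\},\qquad
Q_\tau\phi(x)\coloneqq\inf_{y\in\R^d}\Big\{\phi(y)+\frac{|x-y|^2}{2\tau}\Big\},
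\end{equation}
where $\phi$ runs through the bounded Lipschitz functions.\footnote{See
\cite[Theorem 5.10(i)]{Villani}, where bounded continuous functions are used. Each of
these is a decreasing pointwise limit of bounded Lipschitz functions, so the supremum
is the same.}

A \emph{velocity field} of a weakly continuous curve $(\rho_t)_{t\in[0,1]}$ of
probability measures is a Borel field $v$ with $\int_0^1\|v_t\|_{\rho_t}\dd t<\infty$
which solves the continuity equation
\begin{equation}\label{eq:ce}
\int_0^1\!\!\int_{\R^d}(\partial_t\phi+\nabla\phi\cdot v_t)\dd\rho_t\dd t=0
\quad\text{for all }\phi\in C_c^\infty((0,1)\times\R^d).
\end{equation}
It is \emph{optimal} if $\|v_t\|_{\rho_t}\le\|w_t\|_{\rho_t}$ for a.e.\ $t$, for every
velocity field $w$. The \emph{tangent space} $T_\mu$ is the closure of
$\{\nabla\phi:\phi\in C_c^\infty(\R^d)\}$ in $L_2(\mu)$.

In \cite{CWDS}, a weakly continuous curve in $\mathcal P_2(\R^d)$ is called absolutely
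continuous if it has a velocity field. The metric definition asks for some
$m\in L_1(0,1)$ with $W_2(\rho_a,\rho_b)\le\int_a^bm\dd t$ for all $a<b$. We will
verify both properties, without using that they are equivalent.

\subsection{From Fisher-Rao to Wasserstein Curves}
Let $(\rho_t)_{t\in[0,1]}$ be a weakly continuous curve of probability densities and
let $\dd\br\coloneqq\dd\rho_t\dd t$. For a function $\psi$ of $(t,x)$ we set
$\bar\psi_t\coloneqq\E_{\rho_t}[\psi_t]$. Let $\alpha$ be measurable with
$\alpha_t\in L_2(\rho_t)$ and put $g\coloneqq\alpha-\bar\alpha$. We speak of a
\emph{Fisher-Rao curve} if
\begin{equation}\label{eq:fr}
\partial_t\rho_t=g_t\rho_t\quad\text{in the sense of distributions on }(0,1)\times\R^d.
\end{equation}
The solution space of \cite{CWDS} is
\[
\X\coloneqq\big\{\psi\in L_2(\br):\ \psi\text{ has a weak gradient }
\nabla\psi\in L_2(\br),\ \bar\psi_t=0\text{ for a.e. }t\big\},
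\]
with the inner product $\langle\nabla\cdot,\nabla\cdot\rangle_\br$, and the
assumptions made there are the following:
\begin{itemize}
\item[(A1)] $1/\br$ is locally integrable on $[0,1]\times\R^d$;
\item[(A2)] for some $K>0$, the \emph{partial Poincar\'e inequality}
$\|\psi\|_\br^2\le K\|\nabla\psi\|_\br^2$ holds for all $\psi\in\X$;
\item[(A3)] $g\in L_2(\br)$.
\end{itemize}
We also consider the closure $\HH$ in $\X$ of the centered test functions
$\phi-\bar\phi$, $\phi\in C_c^\infty((0,1)\times\R^d)$. The next two theorems treat
both spaces at once. They are proved in Appendices \ref{app:poisson} and \ref{app:ac}.

\begin{theorem}\label{thm:poisson}
Assume {\rm(A1)--(A3)} and let $\V=\X$ or $\V=\HH$. Then $\V$ is a Hilbert space, and
exactly one $s\in\V$ satisfies
\begin{equation}\label{eq:weak}
\langle\nabla s,\nabla\psi\rangle_\br=\langle g,\psi\rangle_\br
\quad\text{for all }\psi\in\V.
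\end{equation}
Moreover,
\begin{equation}\label{eq:energy}
\int_0^1\!\!\int_{\R^d}|\nabla s_t|^2\dd\rho_t\dd t
\le K\int_0^1\!\!\int_{\R^d}(\alpha_t-\bar\alpha_t)^2\dd\rho_t\dd t .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ac}
Let $\rho_t$ be a Fisher-Rao curve satisfying {\rm(A1)--(A3)}, and let $s\in\V$ be as
in Theorem \ref{thm:poisson}. Then $\rho_t$ is an absolutely continuous curve in
$(\mathcal P_2(\R^d),W_2)$ with velocity field $\nabla s$, and
\begin{equation}\label{eq:metric}
W_2^2(\rho_a,\rho_b)\le K(b-a)\int_a^b\|g_t\|_{\rho_t}^2\dd t,\qquad 0\le a<b\le1 .
\end{equation}
Further, $\nabla s_t\in T_{\rho_t}$ for a.e.\ $t$, and $\nabla s$ is optimal, in each
of the following cases:
\begin{itemize}
\item[\rm(i)] $\V=\HH$;
\item[\rm(ii)] $\V=\X$ and $\log\rho_t$ is locally bounded for a.e.\ $t$;
\item[\rm(iii)] $\V=\X$ and $d=1$.
\end{itemize}
\end{theorem}

For $\V=\HH$ we thus obtain every conclusion of \cite[Theorems 1 and 2]{CWDS}, and the
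boundedness of $\rho_t$ assumed there for tangency is not needed. For $\V=\X$, case
(ii) covers all Boltzmann densities with continuous energies, in particular all
examples in \cite{CWDS}. The only remaining claim is that for $\V=\X$ an upper bound
on $\rho_t$ alone implies tangency. This fails even for a linear interpolation of
energies, as we show in Appendix \ref{app:counter}.

\begin{proposition}\label{prop:counter}
There are Borel functions $f_0,f_1\colon\R^2\to\R$ such that
$\rho_t\propto e^{-(1-t)f_0-tf_1}$ is a uniformly bounded Fisher-Rao curve satisfying
{\rm(A1)--(A3)}, while the solution $s\in\X$ of \eqref{eq:weak} has
$\nabla s_t\notin T_{\rho_t}$ for a.e.\ $t$. The field $\nabla s$ is not optimal.
\end{proposition}

\section{Conclusions}
\paragraph{Discussion.}
The theorem splits into two independent uses of the Poincar\'e inequality. As a bound
on the inverse of the gradient, it produces the velocity field. Applied to the
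Hopf-Lax function, it bounds the Wasserstein distance. The choice of the solution
space matters only for optimality, and $\HH$ is a choice that always works.

\paragraph{Limitations and Outlook.}
As in \cite{CWDS}, the velocity field is only square integrable, so well-posedness of
the particle ODE needs further regularity. Condition (ii) is sufficient for optimality
in $\X$, but we do not characterize the densities for which the solutions in $\X$ and
$\HH$ coincide.

\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
2nd edition, Birkh\"auser, 2008.

\bibitem{Aubert} L.~Aubert. Controlled swarm gradient dynamics.
arXiv:2603.12039, 2026.

\bibitem{BDS} A.~Kh.~Balci, L.~Diening and M.~Surnachev.
New examples on Lavrentiev gap using fractals.
\emph{Calc. Var. Partial Differential Equations} 59, 2020. arXiv:1906.04639.

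\bibitem{CWDS} J.~Chemseddine, C.~Wald, R.~Duong and G.~Steidl.
Neural sampling from Boltzmann densities: Fisher-Rao curves in the Wasserstein
geometry. \emph{ICLR}, 2025. We refer to the preprint arXiv:2410.03282, 2024.

\bibitem{CL} H.~Chen and S.~Liu.
Transport along local annealing paths: Wasserstein geometry and multimodal sampling.
arXiv:2611.05605, 2026.

\bibitem{GH} N.~Gigli and B.-X.~Han.
The continuity equation on metric measure spaces.
\emph{Calc. Var. Partial Differential Equations} 53, 2015. arXiv:1406.6350.

\bibitem{GKO} N.~Gigli, K.~Kuwada and S.~Ohta. Heat flow on Alexandrov spaces.
\emph{Comm. Pure Appl. Math.} 66, 2013. arXiv:1008.1319.

\bibitem{GTC} W.~Guo, M.~Tao and Y.~Chen.
Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling.
\emph{ICLR}, 2025. arXiv:2407.16936.

\bibitem{KO} A.~Kufner and B.~Opic. How to define reasonably weighted Sobolev spaces.
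\emph{Comment. Math. Univ. Carolin.} 25, 1984.

\bibitem{Kuwada} K.~Kuwada. Duality on gradient estimates and Wasserstein controls.
\emph{J. Funct. Anal.} 258, 2010.

\bibitem{LMMR} R.~S.~Laugesen, P.~G.~Mehta, S.~P.~Meyn and M.~Raginsky.
Poisson's equation in nonlinear filtering. \emph{SIAM J. Control Optim.} 53, 2015.

\bibitem{Liu} Y.~Liu.
The Poincar\'e inequality and quadratic transportation-variance inequalities.
\emph{Electron. J. Probab.} 25, 2020. arXiv:1902.04196.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Zhikov} V.~V.~Zhikov. Weighted Sobolev spaces.
\emph{Mat. Sb.} 189(8):27--58, 1998.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Prerequisites}
We use two routine operations.

\emph{Centering.} If $\psi,\nabla\psi\in L_2(\br)$, then $\psi-\bar\psi$ lies in $\X$
and has the same gradient. Since $\bar g=0$, we have
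$\langle g,\psi-\bar\psi\rangle_\br=\langle g,\psi\rangle_\br$. No regularity in $t$ is
involved, so $\psi$ may contain the indicator of a set of times as a factor.

\emph{Slicing.} Consider a distributional identity on $(0,1)\times\R^d$ which involves
only locally integrable functions and their first derivatives in $x$. It holds on
$\R^d$ for a.e.\ $t$, as one sees by testing with $\chi(t)\phi(x)$, where $\phi$ runs
through a countable $C^1$-dense subset of $C_c^\infty(\{|x|<n\})$, $n\in\mathbb N$.
In particular, for $\psi\in\X$ and a.e.\ $t$, the field $(\nabla\psi)_t$ is the weak
gradient of $\psi_t$, as the definition in \cite{CWDS} requires.

\subsection{Solving the Poisson Equation}\label{app:poisson}
\begin{proof}[Proof of Theorem \ref{thm:poisson}]
Let $G$ be the closure of $\{\nabla\psi:\psi\in\V\}$ in $L_2(\br)$. By (A2), the rule
$P\nabla\psi\coloneqq\psi$ extends to a linear operator $P\colon G\to L_2(\br)$ with
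$\|P\|\le\sqrt K$. Let $w=\lim\nabla\psi_n\in G$, so that $Pw=\lim\psi_n$. By
Cauchy-Schwarz and (A1), convergence in $L_2(\br)$ implies convergence in
$L_{1,\rm loc}$. Hence $\nabla Pw=w$. The means of $Pw$ vanish because
$\psi\mapsto\bar\psi$ is a contraction in $L_2(\br)$. Thus $Pw$ is the limit of
$\psi_n$ in $\X$ and belongs to $\V$. So $\nabla\colon\V\to G$ is an isometry with
inverse $P$, and $\V$ is a Hilbert space.

Now \eqref{eq:weak} says that $\langle\nabla s,w\rangle_\br=\langle g,Pw\rangle_\br$ for
all $w\in G$, that is, $\nabla s=P^*g$. Its only solution is
\[
s=PP^*g,\qquad\text{and}\qquad\|\nabla s\|_\br=\|P^*g\|_\br\le\sqrt K\,\|g\|_\br .\qedhere
\]
\end{proof}

\subsection{Absolute Continuity and Optimality}\label{app:ac}
\begin{proof}[Proof of Theorem \ref{thm:ac}]
\emph{Velocity field.} As an element of $L_2(\br)$, the field $\nabla s$ has a Borel
representative, and $\int_0^1\|\nabla s_t\|_{\rho_t}\dd t\le\|\nabla s\|_\br$.
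For a test function $\phi$, equation \eqref{eq:fr}, centering and \eqref{eq:weak} give
$-\int\partial_t\phi\dd\br=\langle g,\phi\rangle_\br=\langle\nabla s,\nabla\phi\rangle_\br$.
This is \eqref{eq:ce}.

\smallskip
\emph{Distance.} Let $\phi$ be bounded and $L$-Lipschitz on $\R^d$. Put
$u_a\coloneqq\phi$ and $u_t\coloneqq Q_{t-a}\phi$ for $t\in(a,b]$. Then
\[
u_t(x)=\min_{|z|\le2L}\big\{\phi(x-(t-a)z)+\tfrac12(t-a)|z|^2\big\},
\]
since no $z$ with $|z|>2L$ does better than $z=0$. So $u$ is bounded and Lipschitz in
$(t,x)$, and therefore differentiable almost everywhere. At a point of
differentiability, let $y$ be a minimizer in the definition of $Q_{t-a}\phi(x)$. The
smooth function $\phi(y)+\frac{|x-y|^2}{2(t-a)}$ of $(t,x)$ touches $u$ from above at
this point and hence has the same derivatives. This gives
$\partial_tu=-\frac12|\nabla u|^2$ almost everywhere.

Since $g\br$ is integrable and the curve is weakly continuous, \eqref{eq:fr} integrates
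to $\rho_t=\rho_0+\int_0^tg_r\rho_r\dd r$ in $L_1(\R^d)$ for every $t$. With these
representatives, $t\mapsto\rho_t(x)$ is absolutely continuous for a.e.\ $x$. The
product rule for $t\mapsto u_t(x)\rho_t(x)$ and Fubini's theorem yield
\[
\int u_b\dd\rho_b-\int\phi\dd\rho_a
=\int_a^b\!\!\int_{\R^d}\Big(gu-\frac12|\nabla u|^2\Big)\dd\rho_t\dd t
\le\frac K2\int_a^b\|g_t\|_{\rho_t}^2\dd t .
\]
For the inequality, we replaced $u$ by $\psi\coloneqq1_{[a,b]}(t)(u-\bar u)\in\X$ and
used $g\psi\le\frac K2g^2+\frac1{2K}\psi^2$ and (A2). By \eqref{eq:dual}, this proves
\eqref{eq:metric}. In particular,
$W_2(\rho_a,\rho_b)\le\frac12\int_a^b(1+K\|g_t\|_{\rho_t}^2)\dd t$, and the integrand
lies in $L_1(0,1)$ by (A3).

\smallskip
\emph{Moments.} After centering, (A2) applied to $h_n(x)\coloneqq\min\{|x|,n\}$ gives
\[
\int_0^1\!\!\iint\big(h_n(x)-h_n(y)\big)^2\dd\rho_t(x)\dd\rho_t(y)\dd t\le2K .
\]
By Fatou's lemma, $\int(|x|-|y|)^2\dd\rho_t(x)<\infty$ for some $t$ and $y$. So one
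$\rho_t$ lies in $\mathcal P_2(\R^d)$, and by \eqref{eq:metric} all of them do.

\smallskip
\emph{Tangency.} In case (i), there are test functions with $\nabla\phi^n\to\nabla s$ in
$L_2(\br)$. Along a subsequence, $\nabla\phi^n_t\to\nabla s_t$ in $L_2(\rho_t)$ for
a.e.\ $t$. For the other cases, let $\chi_R\coloneqq\chi(\cdot/R)$, where
$\chi\in C_c^\infty(\R^d)$ equals $1$ near $0$. In case (ii), for a.e.\ $t$ we have
$s_t,\nabla s_t\in L_2(\rho_t)$, so $\nabla(\chi_Rs_t)\to\nabla s_t$ in $L_2(\rho_t)$ as
$R\to\infty$. On each ball, $\rho_t$ lies between two positive constants, so
mollification shows $\nabla(\chi_Rs_t)\in T_{\rho_t}$. In case (iii), every
$w\in C_c^\infty(\R)$ has a bounded primitive $U$, and $(\chi_RU)'\to w$ uniformly.
Hence $T_{\rho_t}=L_2(\rho_t)$.

\smallskip
\emph{Optimality.} If $w$ is any velocity field, then
$\nabla\cdot(\br\,(w-\nabla s))=0$. By slicing, $w_t-\nabla s_t$ is orthogonal to
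$T_{\rho_t}$ for a.e.\ $t$. In all three cases it follows that
\begin{equation}\label{eq:pyth}
\|w_t\|_{\rho_t}^2=\|\nabla s_t\|_{\rho_t}^2+\|w_t-\nabla s_t\|_{\rho_t}^2
\quad\text{for a.e. }t,
\end{equation}
so $\nabla s$ is optimal.
\end{proof}

\subsection{A Density Issue with Bounded Weights}\label{app:counter}
This section proves Proposition \ref{prop:counter} and is not needed for Theorems
\ref{thm:poisson} and \ref{thm:ac}. Points of $\R^2$ are now written $(x,y)$, and
$\lesssim$ denotes an inequality up to an absolute constant. Let $H^1(\rho)$ be the
space of all $u\in L_2(\rho)$ with a weak gradient in $L_2(\rho)$.

Let $C\subset[0,1]$ be the middle-third Cantor set and $\gamma$ the standard Gaussian
density on $\R$. Set $\delta(x)\coloneqq\min\{1,\operatorname{dist}(x,C)\}$,
$D\coloneqq\{(x,y):|y|<\delta(x)\}$, and define a probability density by
\[
\rho(x,y)\propto
\begin{cases}
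\gamma(x)\,\delta(x),&(x,y)\in D,\\
\gamma(x)\,\gamma(|y|-\delta(x)),&(x,y)\notin D.
\end{cases}
\]
It is positive and bounded, and it is bounded away from zero on bounded subsets of
$\R^2\setminus D$. Since $\int_{-\delta}^{\delta}\delta^{-1}\dd y=2$, the function
$1/\rho$ is locally integrable.

\begin{lemma}\label{lem:weight}
{\rm(a)} There is $K_0$ with $\Var_\rho(u)\le K_0\|\nabla u\|_\rho^2$ for all
$u\in H^1(\rho)$.\\
{\rm(b)} There is $u_0\in H^1(\rho)$ with $\nabla u_0\notin T_\rho$.
\end{lemma}

\begin{proof}
(a) Let $E\coloneqq\|\nabla u\|_\rho^2$, and take a representative of $u$ which is
locally absolutely continuous on almost every vertical line. The functions
$u_\pm(x,z)\coloneqq u(x,\pm(\delta(x)+|z|))$ arise from $u$ by an area-preserving
bi-Lipschitz change of variables and an even reflection. So they lie in
$H^1(\gamma\otimes\gamma)$, with $\|\nabla u_\pm\|^2_{\gamma\otimes\gamma}\lesssim E$.
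The Gaussian Poincar\'e inequality
$\Var_{\gamma\otimes\gamma}(F)\le\|\nabla F\|_{\gamma\otimes\gamma}^2$ provides
constants $m_\pm$ with
\begin{equation}\label{eq:outer}
\|u_\pm-m_\pm\|_{\gamma\otimes\gamma}^2\lesssim E .
\end{equation}
Let $b_\pm(x)\coloneqq u(x,\pm\delta(x))$. Applying
$F(0)^2\le2\int_0^1(F^2+F'^2)\dd z$ to $F=u_\pm(x,\cdot)-m_\pm$, we get
$\|b_\pm-m_\pm\|_\gamma^2\lesssim E$. For a.e.\ $x$ and all $|y|\le\delta(x)$,
Cauchy-Schwarz gives
\[
\big(u(x,y)-b_+(x)\big)^2\le e(x)\coloneqq
2\delta(x)\int_{-\delta(x)}^{\delta(x)}|\partial_yu(x,r)|^2\dd r,
\qquad\text{where}\quad\int e\dd\gamma\lesssim E .
\]
The choice $y=-\delta(x)$ shows $\|b_+-b_-\|_\gamma^2\lesssim E$, and hence
$(m_+-m_-)^2\lesssim E$. Integrating over $D$ instead and using $\delta\le1$, we find
$\int_D(u-m_+)^2\dd\rho\lesssim E$. Together with \eqref{eq:outer}, this gives
$\|u-m_+\|_\rho^2\lesssim E$.

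(b) Let $u_0(x,y)\coloneqq y/\max\{|y|,\delta(x)\}$. This bounded function is locally
Lipschitz outside $C\times\{0\}$, a set which almost every horizontal and almost every
vertical line avoids. Almost everywhere, $|\nabla u_0|\le\sqrt2/\delta$ in $D$ and
$\nabla u_0=0$ outside $D$. Since
$\int_{-\delta}^\delta\delta^{-2}\,\delta\dd y=2$, we have
$\nabla u_0\in L_2(\rho)\subset L_{1,\rm loc}$. Integration by parts along lines shows
that $\nabla u_0$ is the weak gradient, so $u_0\in H^1(\rho)$.

The Cantor measure $\nu$ satisfies $\nu(I)\lesssim|I|^\kappa$ for all intervals $I$,
where $\kappa=\log2/\log3$. Let $\xi\sim\nu$, and let $\theta$ be independent of $\xi$
and uniform on $[-1,1]$. For $0<|y|<1$, the point $Z_y\coloneqq(\xi+\theta y,y)$ lies
in the set $([-1,2]\times[-1,1])\setminus D$, where $\rho$ is bounded below. Its first
coordinate has the density
\[
q(x,y)=\frac{\nu([x-|y|,x+|y|])}{2|y|}\lesssim|y|^{\kappa-1}.
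\]
Thus $\int_{-1}^1\int q^2\dd x\dd y\lesssim\int_{-1}^1|y|^{\kappa-1}\dd y<\infty$, and
Cauchy-Schwarz gives, for every Borel function $F$,
\begin{equation}\label{eq:cone}
\int_{-1}^1\E|F(Z_y)|\dd y\lesssim\|1_{\R^2\setminus D}\,F\|_\rho .
\end{equation}
Suppose that $\nabla\phi_n\to\nabla u_0$ in $L_2(\rho)$ with
$\phi_n\in C_c^\infty(\R^2)$. By (a), there are constants $c_n$ with
$\phi_n-c_n\to u_0$ in $L_2(\rho)$. Consider the smooth functions
$M_n(y)\coloneqq\E[\phi_n(\xi+\theta y,y)]-c_n$. Since $u_0(Z_y)=\sgn y$, estimate
\eqref{eq:cone} shows $M_n\to\sgn$ in $L_1(-1,1)$. Since
$|M_n'(y)|\le\sqrt2\,\E|\nabla\phi_n(Z_y)|$ and $\nabla u_0=0$ a.e.\ outside $D$, it also
shows $M_n'\to0$ in $L_1(-1,1)$. So $\sgn$ would be constant a.e.\ on $(-1,1)$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
By Lemma \ref{lem:weight}(a), the first paragraph of the proof of Theorem
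\ref{thm:poisson} applies with the time variable omitted. It shows that
$\{\nabla u:u\in H^1(\rho)\}$ is closed in $L_2(\rho)$. By Lemma \ref{lem:weight}(b),
this space is strictly larger than $T_\rho$. Hence there is a Borel function
$u\in H^1(\rho)$ with
\[
\int u\dd\rho=0,\qquad\int|u|\dd\rho>0,\qquad\nabla u\perp T_\rho\ \text{ in }L_2(\rho).
\]
For $\varepsilon\in(0,1]$, put $h\coloneqq\sgn u$, $f_0\coloneqq-\log\rho$ and
$f_1\coloneqq f_0-\varepsilon h$. Then $\rho_t=r_t\rho$, where
$r_t=e^{\varepsilon th}/\E_\rho[e^{\varepsilon th}]$ takes values in
$[e^{-2\varepsilon},e^{2\varepsilon}]$. This is a uniformly bounded Fisher-Rao curve
with $\alpha=\varepsilon h$, and $T_{\rho_t}=T_\rho$. Each $\rho_t$ satisfies the
inequality of Lemma \ref{lem:weight}(a) with the constant $K\coloneqq e^4K_0$. So
(A1)--(A3) hold.

Let $s\in\X$ solve \eqref{eq:weak}. We test with $1_A(t)s$ and $1_A(t)(u-\bar u_t)$ for
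all Borel sets $A\subset[0,1]$ and obtain, for a.e.\ $t$,
\begin{align}
\|\nabla s_t\|_{\rho_t}^2&=\langle g_t,s_t\rangle_{\rho_t}
\le\varepsilon\sqrt K\,\|\nabla s_t\|_{\rho_t},\label{eq:small}\\
\langle\nabla s_t,\nabla u\rangle_{\rho_t}&=\langle g_t,u\rangle_{\rho_t}
=\varepsilon\int|u|\dd\rho+O(\varepsilon^2).\label{eq:large}
\end{align}
Here and below, the $O$-terms are uniform in $t$. If $\nabla s_t\in T_\rho$ at such a
time, then $\langle\nabla s_t,\nabla u\rangle_\rho=0$, and \eqref{eq:small} gives
\[
\langle\nabla s_t,\nabla u\rangle_{\rho_t}
=\langle\nabla s_t,(r_t-1)\nabla u\rangle_\rho=O(\varepsilon^2).
\]
For sufficiently small $\varepsilon$ this contradicts \eqref{eq:large}. Hence
$\nabla s_t\notin T_{\rho_t}$ for a.e.\ $t$. Finally, let $\tilde s$ be the solution in
$\HH$. Its gradient is tangent by Theorem \ref{thm:ac}(i), and \eqref{eq:pyth} for
$\tilde s$ and $w=\nabla s$ yields
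$\|\nabla\tilde s_t\|_{\rho_t}<\|\nabla s_t\|_{\rho_t}$ for a.e.\ $t$.
\end{proof}

\end{document}
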